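\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\gennorm}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of robust low-rank matrix recovery from noisy sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank matrix can be reconstructed from one sketch of its rows and one of its columns. Ma, St\"oger and Zhu bounded the reconstruction error for complex Gaussian sketches with additive noise. We give a short proof of their theorem whose only input from random matrix theory is the formula for the Wishart density. One sketch is handled by translating this density, and the other by integrating it by parts. The resulting bound is stronger than the original and is uniform in the dimensions of the matrix.
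\end{abstract}

\section{Introduction}

A matrix $X_0\in\mathbb C^{n_1\times n_2}$ that is too large to keep can be replaced by two \textit{sketches} $SX_0$ and $\tilde SX_0^*$, where $S$ and $\tilde S$ are random matrices with few rows. If the rank of $X_0$ is small, an explicit formula returns $X_0$ from the sketches. It is natural to ask how far the output moves when the sketches are perturbed.

Ma, St\"oger and Zhu \cite[Theorem 2]{MSZ} answered this question for complex Gaussian $S$ and $\tilde S$. Their bound has explicit constants and does not involve the condition number of $X_0$. Their proof, the only one we know of, rewrites the error with a formula for oblique projections and then takes a union bound over three least singular value estimates. These concern a truncated Haar unitary matrix, a square Gaussian matrix and a rectangular Gaussian matrix. The first two are quoted from \cite{BGKS,Edelman}. The argument for the third uses Gordon's comparison inequality and Gaussian concentration.

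In this note we prove the theorem, in a stronger form, without quoting any singular value estimate. The proof rests on two observations.
\begin{itemize}
\item For a square complex Gaussian matrix $G$, the matrix $GG^*$ behaves like an exponential random variable: $\mathbb P(GG^*\succeq T)=e^{-\tr T}$ for every $T\succeq0$. A single choice of $T$ controls the effect of $S$ on both error terms (Lemma \ref{lem:square}). Haar measure never appears.
\item The resulting probability bound is linear in $\|\Gamma^\dagger\|^2$, where $\Gamma$ is a rectangular Gaussian matrix formed from $\tilde S$. So we need no concentration inequality, only the mean of $\|\Gamma^\dagger\|^2$. Two integrations by parts bound this mean (Lemma \ref{lem:rect}).
\end{itemize}

\subsection{Low-rank matrix reconstruction}

The noisy model is due to Fazel et al.\ \cite{Fazel}, following Woolfe et al.\ \cite{Woolfe}. For noiseless sketches of an approximately low-rank matrix, the same reconstruction formula is analyzed in \cite{CW,TYUC,EW}.

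The linear algebra in our proof is not new. Splitting $S$ along the range of the second sketch and its orthogonal complement comes from Tropp et al.\ \cite{TYUC}; see also \cite[Lemma 5.1]{EW}. Expressing the missed part of $X_0$ through the noise and $\Gamma^\dagger$ is a step of \cite{MSZ}, in the spirit of \cite{HMT}. The simplification lies mainly in the probabilistic part.

\subsection{Least singular values of Gaussian matrices}

Translating the Wishart density is a classical way to find the law of its least eigenvalue; see \cite{Edelman} and \cite[Section 9.7]{Muirhead}. Here we translate by a random matrix. This gives in one step the square Gaussian estimate of \cite{Edelman} and the estimate that \cite{MSZ} draws from the work on Jacobi ensembles and truncated unitary matrices in \cite{Dumitriu,BGKS}.

Moment bounds for $\|\Gamma^\dagger\|$ with larger constants follow from the density estimates of \cite{CD}; see \cite{HMT}. To reach the theorem of \cite{MSZ} we use the constant given by the lower Marchenko--Pastur edge. We have not found this form of the bound, Lemma \ref{lem:rect}, in the literature. The integration by parts formula behind it is the standard loop equation \cite{Johansson}. Our choice of test functions was suggested by the use of electrostatic identities to bound the extreme zeros of Laguerre polynomials \cite{Krasikov}.

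\paragraph{Notations} A \textit{Gaussian matrix} has independent entries with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. We write $A^*$ for the conjugate transpose, $A^\dagger$ for the pseudo-inverse and $\|A\|$ for the spectral norm. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. A matrix norm is \textit{admissible} if $\gennorm{AB}\le\|A\|\,\gennorm{B}$ and $\gennorm{A^*}=\gennorm{A}$ for all $A,B$. Such a norm satisfies $\gennorm{ABC}\le\|A\|\,\gennorm{B}\,\|C\|$. The spectral and Frobenius norms are examples.

\paragraph{Organization of the paper} Section \ref{sec:background} describes the model, Section \ref{sec:main} states the results, and Section \ref{sec:proof} contains all the proofs. The Wishart density is recalled in the Appendix.

\section{Problem formulation and background}\label{sec:background}

Fix $X_0\in\mathbb C^{n_1\times n_2}$ of rank $r_0$. Given independent Gaussian matrices $S\in\mathbb C^{r\times n_1}$ and $\tilde S\in\mathbb C^{r\times n_2}$, one observes
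\begin{equation}\label{eq:model}
Y=SX_0+Z,\qquad \tilde Y=\tilde SX_0^*+\tilde Z,
\end{equation}
with unknown noise $Z\in\mathbb C^{r\times n_2}$ and $\tilde Z\in\mathbb C^{r\times n_1}$. The double sketch algorithm \cite[Algorithm 1]{MSZ} computes the QR decomposition $\tilde Y^*=QR$, where $Q\in\mathbb C^{n_1\times r}$ has orthonormal columns, and returns
\begin{equation}\label{eq:output}
X=Q(SQ)^\dagger Y.
\end{equation}
When $R$ and $SQ$ are invertible, which holds almost surely under the assumptions below, this is the estimator $\tilde Y^*(S\tilde Y^*)^\dagger Y$ of \cite{Fazel}.

\section{Main results}\label{sec:main}

The assumptions of the following theorem are those of \cite[Theorem 2]{MSZ}.

\begin{theorem}[Robust recovery]\label{thm:main}
In the model \eqref{eq:model}, suppose that $r_0<r<n_1$, that $S$ is independent of $(\tilde S,\tilde Z)$, and that $\tilde Y$ has rank $r$ almost surely. Put $\ell=\min\{r_0,n_1-r\}$ and let $\delta,\epsilon\in(0,1)$. Then, with probability at least $(1-\delta)(1-\epsilon)$, the matrix \eqref{eq:output} satisfies
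\begin{equation}\label{eq:main}
\gennorm{X-X_0}\le
\frac{\sqrt{r\ell}\;\gennorm{\tilde Z}}{\sqrt\delta\,(\sqrt r-\sqrt{r_0})}
+\frac{\sqrt r\;\gennorm{Z}}{\sqrt{\log(1/(1-\epsilon))}}
\end{equation}
in every admissible norm.
\end{theorem}

The noise $\tilde Z$ may depend on $\tilde S$, and $Z$ may depend on everything. Weakening \eqref{eq:main} gives the original statement.

\begin{corollary}[{\cite[Theorem 2]{MSZ}}]\label{cor:MSZ}
Under the same assumptions, let $\delta_1>0$, $0<\epsilon<1$ and $\exp(-(\sqrt r-\sqrt{r_0})^2)<\delta_2<1$. Then, with probability at least $1-\delta_1-\delta_2-\epsilon$,
\[
\gennorm{X-X_0}\le
\frac{\sqrt{r(n_1-r)}\;\gennorm{\tilde Z}}{\sqrt{\delta_1}\,\bigl(\sqrt r-\sqrt{r_0}-\sqrt{\log(1/\delta_2)}\bigr)}
+\frac{\sqrt r\;\gennorm{Z}}{\sqrt{\log(1/(1-\epsilon))}}
\]
in every admissible norm.
\end{corollary}

\begin{remark}
There is a further reason to avoid Gordon's inequality over $\mathbb C$. The proof of \cite[Lemma 5]{MSZ} uses $\|uv^*-wz^*\|_F^2\le\|u-w\|_2^2+\|v-z\|_2^2$ for complex unit vectors. This holds for real vectors, but for $w=e^{i\pi/3}u$ and $z=e^{-i\pi/3}v$ the left side is $3$ and the right side is $2$. Our proof does not use that lemma, so it shows that the recovery theorem is unaffected.
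\end{remark}

\section{Proof of main results}\label{sec:proof}

We first bound the error in terms of two blocks $G,H$ of $S$ and one block $\Gamma$ of $\tilde S$. We then integrate over $S$ with $(\tilde S,\tilde Z)$ fixed, and finally average over $(\tilde S,\tilde Z)$.

\subsection{Proof of Theorem \ref{thm:main}}

Assume $r_0\ge1$; the case $X_0=0$ is settled at the end.

\paragraph{The error.} Apply Gram--Schmidt to the columns of $[\,Q\ \ X_0\ \ I\,]$, skipping dependent ones, and let $U\in\mathbb C^{n_1\times\ell}$ hold the $\ell$ vectors that follow $Q$. The columns of $X_0$ contribute at most $\ell$ vectors, so
\[
X_0=QQ^*X_0+UB,\qquad B:=U^*X_0 .
\]
The matrix $[\,Q\ \ U\,]$ has orthonormal columns and is a function of $(\tilde S,\tilde Z)$. Hence, conditionally on $(\tilde S,\tilde Z)$, the matrices $G:=SQ$ and $H:=SU$ are independent and Gaussian. In particular, $G$ is almost surely invertible. Substituting $Y=GQ^*X_0+HB+Z$ into $X=QG^{-1}Y$ gives
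\[
X-X_0=(QG^{-1}H-U)B+QG^{-1}Z .
\]
Let the columns of $V\in\mathbb C^{n_2\times r_0}$ be an orthonormal basis of the range of $X_0^*$. Then $\Gamma:=\tilde SV$ is an $r\times r_0$ Gaussian matrix, so $\Gamma^\dagger\Gamma=I$ almost surely. Since $B^*=VV^*B^*$ and $Q^*U=0$, we have $0=\tilde YU=\Gamma V^*B^*+\tilde ZU$, and therefore $B^*=-V\Gamma^\dagger\tilde ZU$. By Pythagoras, $\|QG^{-1}H-U\|^2=1+\|G^{-1}H\|^2$. Altogether,
\begin{equation}\label{eq:det}
\gennorm{X-X_0}\le\sqrt{1+\|G^{-1}H\|^2}\;\|\Gamma^\dagger\|\;\gennorm{\tilde Z}+\|G^{-1}\|\;\gennorm{Z}.
\end{equation}

\paragraph{The matrix $S$.} One event controls both factors in \eqref{eq:det} that contain $G$.

\begin{lemma}\label{lem:square}
Let $G\in\mathbb C^{r\times r}$ and $H\in\mathbb C^{r\times\ell}$ be independent Gaussian matrices, with $r,\ell\ge1$. For all $\tau,K>0$,
\[
\mathbb P\left(\|G^{-1}\|^2\le 1/\tau\ \text{ and }\ 1+\|G^{-1}H\|^2\le K\right)\ge e^{-r\tau}\left(1-\frac{r\ell}{K}\right).
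\]
\end{lemma}

\begin{proof}
The matrix $GG^*$ has density $ce^{-\tr W}$ on the cone $W\succeq0$ (Lemma \ref{lem:wishart}). For fixed $T\succeq0$, the translation $W\mapsto W+T$ gives
\begin{equation}\label{eq:memoryless}
\mathbb P(GG^*\succeq T)=\int_{W\succeq0}ce^{-\tr(W+T)}\,dW=e^{-\tr T}.
\end{equation}
The lemma is trivial for $K\le1$. For $K>1$, take $T=\tau I+HH^*/(K-1)$. If $GG^*\succeq T$, then
\[
I\succeq\tau\,G^{-1}(G^{-1})^*+\frac{(G^{-1}H)(G^{-1}H)^*}{K-1},
\]
which implies both norm bounds. The $|H_{ij}|^2$ are independent exponential variables of mean one. So, by \eqref{eq:memoryless} and Bernoulli's inequality, the event $GG^*\succeq T$ has probability
\[
\E\, e^{-\tr T}=e^{-r\tau}\left(1-\frac1K\right)^{r\ell}\ge e^{-r\tau}\left(1-\frac{r\ell}{K}\right).\qedhere
\]
\end{proof}

Condition on $(\tilde S,\tilde Z)$, which fixes $\Gamma$, and apply Lemma \ref{lem:square} with
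\[
\tau=\frac1r\log\frac1{1-\epsilon},\qquad K=\frac{r\ell}{\delta\,(\sqrt r-\sqrt{r_0})^2\,\|\Gamma^\dagger\|^2}.
\]
On the event of the lemma, \eqref{eq:det} implies \eqref{eq:main}. After averaging over $(\tilde S,\tilde Z)$, this event has probability at least
\begin{equation}\label{eq:prob}
(1-\epsilon)\left(1-\delta\,(\sqrt r-\sqrt{r_0})^2\;\E\|\Gamma^\dagger\|^2\right).
\end{equation}

\paragraph{The matrix $\tilde S$.} It remains to bound the expectation in \eqref{eq:prob}.

\begin{lemma}\label{lem:rect}
If $\Gamma$ is an $r\times k$ Gaussian matrix with $r>k\ge1$, then $\E\|\Gamma^\dagger\|^2\le(\sqrt r-\sqrt k)^{-2}$.
\end{lemma}

\begin{proof}
Put $a=r-k\ge1$. By Lemma \ref{lem:wishart}, the eigenvalues of $\Gamma^*\Gamma$ have density
\[
\rho(\lambda)=c\prod_i\lambda_i^{a}e^{-\lambda_i}\prod_{i<j}(\lambda_j-\lambda_i)^2
\qquad\text{on the cone }0<\lambda_1<\dots<\lambda_k .
\]
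Write $t=\lambda_1=\|\Gamma^\dagger\|^{-2}$, and set
\[
x_j=\frac1{\lambda_j-t}\quad(2\le j\le k),\qquad w=\sum_{j\ge2}x_j,\qquad q=\sum_{j\ge2}x_j^2 .
\]
Let $f_1,\dots,f_k$ be linear combinations of $1,x_2,\dots,x_k$ with coefficients polynomial in $\lambda$. Each $\rho f_i$ is a polynomial times $e^{-\sum_j\lambda_j}$. It vanishes on the boundary of the cone, because $a\ge1$ and the differences in $\rho$ are squared. Thus $\int\sum_i\partial_i(\rho f_i)\,d\lambda=0$, that is,
\begin{equation}\label{eq:ibp}
\E\Bigg[\sum_i\partial_if_i+\sum_i\Big(\frac a{\lambda_i}-1\Big)f_i+2\sum_{i<j}\frac{f_j-f_i}{\lambda_j-\lambda_i}\Bigg]=0 .
\end{equation}
The zeros of $\rho$ also cancel the poles of $1/t$, $w$, $tq$ and $tw^2$, so these variables are integrable.

First take $f=(1,0,\dots,0)$. Then \eqref{eq:ibp} reads
\begin{equation}\label{eq:first}
a\,\E[1/t]=1+2\,\E w .
\end{equation}
Next take $f_1=-tw$ and $f_j=\lambda_jx_j=1+tx_j$ for $j\ge2$. Since $\partial_1x_j=x_j^2=-\partial_jx_j$, the first sum in \eqref{eq:ibp} is $-w-2tq$. Since $\sum_if_i/\lambda_i=0$ and $\sum_if_i=k-1$, the second is $-(k-1)$. The quotient in the third sum equals $x_j(1+tx_j+tw)$ when $i=1$, and $-tx_ix_j$ when $i\ge2$. So the bracket is
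\[
-w-2tq-(k-1)+2(w+tq+tw^2)-t(w^2-q)=tw^2+tq+w-(k-1).
\]
As $tq+w\ge0$, it follows that $\E[tw^2]\le k$.

Let $\mu=1/\E[1/t]$. By Cauchy--Schwarz, $(\E w)^2\le\E[tw^2]\,\E[1/t]\le k/\mu$. Now \eqref{eq:first} gives $r-k\le\mu+2\sqrt{k\mu}$, or $r\le(\sqrt\mu+\sqrt k)^2$. Hence $\sqrt\mu\ge\sqrt r-\sqrt k$.
\end{proof}

By Lemma \ref{lem:rect} with $k=r_0$, the quantity \eqref{eq:prob} is at least $(1-\epsilon)(1-\delta)$, as required. Finally, if $X_0=0$, then $X-X_0=QG^{-1}Z$, and \eqref{eq:memoryless} with $T=\tau I$ gives \eqref{eq:main} with probability at least $1-\epsilon$. \qed

\subsection{Proof of Corollary \ref{cor:MSZ}}

There is nothing to prove if $\delta_1\ge1$. Otherwise apply Theorem \ref{thm:main} with $\delta=\delta_1$. We have $\ell\le n_1-r$ and $0<\sqrt r-\sqrt{r_0}-\sqrt{\log(1/\delta_2)}<\sqrt r-\sqrt{r_0}$, so \eqref{eq:main} implies the stated bound. It holds with probability at least $(1-\delta_1)(1-\epsilon)\ge1-\delta_1-\delta_2-\epsilon$. \qed

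\section{Conclusion}

The robust recovery theorem of \cite{MSZ} follows from the Wishart density by one translation and two integrations by parts. The same argument removes the parameter $\delta_2$ and replaces $n_1-r$ by $\min\{r_0,n_1-r\}$. It relies on the sketches being complex. For a real square Gaussian matrix the Wishart density has an extra factor $(\det W)^{-1/2}$, so a real version would need a substitute for \eqref{eq:memoryless}.

\appendix
\section{Technical lemma}

The following classical change of variables is the only random matrix result that we use without proof.

\begin{lemma}[Complex Wishart density, \cite{Goodman,James}]\label{lem:wishart}
Let $A$ be an $r\times k$ Gaussian matrix with $r\ge k$. With respect to Lebesgue measure on the Hermitian $k\times k$ matrices, $A^*A$ has density proportional to $(\det W)^{r-k}e^{-\tr W}$ on $\{W\succeq0\}$. Its ordered eigenvalues have density proportional to
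\[
\prod_{i=1}^k\lambda_i^{r-k}e^{-\lambda_i}\prod_{i<j}(\lambda_j-\lambda_i)^2
\qquad\text{on }\{0<\lambda_1<\dots<\lambda_k\}.
\]
\end{lemma}

\end{document}
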